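\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\Lco}{\mathcal{L}_{\mathrm{co}}}
\newcommand{\Lzero}{\mathcal{L}_{\mathrm{co}}^{\mathrm{noiseless}}}
\newcommand{\bnoise}{b_{\mathrm{noise}}}
\newcommand{\bb}{\overline{b}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{Generalization Performance of Parameter Transfer:\\ A Short Proof by Total Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In parameter transfer, a model is fitted to a source task and one block of its
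coefficients is reused for a target task. Ju, Lin, Squillante, Liang and Shroff
characterized the error of this block in Gaussian linear regression, on both sides of
the interpolation threshold. Most of their proof is spent on three upper bounds for the
noiseless error. We give a short, self-contained proof of their full theorem. The
noiseless fit is a random orthogonal projection of the true parameter, so its mean
determines its total variance, and a block cannot have more variance than the whole
vector. This yields a single bound that is at least as strong as each of the original
three. The only random-matrix input is one elementary lemma, which we prove. The same
lemma gives their formulas for the target error under both options of parameter transfer.
\end{abstract}

\section{Introduction}

Two learning tasks may share only some of their features. A natural form of transfer
learning is then to train on the source task, keep the coefficients of the shared
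features, and discard the others. On the target task, the retained coefficients are
either frozen or trained further. In both cases the outcome depends on their mean squared
distance from the target's true coefficients, called the \emph{transferring error}.

The main theorem of Ju et al.\ \cite[Theorem~1]{ju} describes this error for linear
models with Gaussian features. Its difficult part concerns the overparameterized regime.
There, even without noise, the true parameter passes through two projections: a random one
onto the span of the samples, and a fixed one onto the shared coordinates. The two do not
commute, so the task-specific signal leaks into the transferred block. The proof in
\cite{ju} splits the error into pieces and estimates them in four separate lemmas, which
lead to three upper bounds.

In this paper, we show that the interaction of the two projections need not be analyzed.
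We \emph{center the fitted vector before discarding any coordinates}. Its total variance
is known exactly, and discarding coordinates can only reduce it. The result is \emph{one
bound that implies all three bounds of \cite{ju}}, each through the same scalar
inequality. The noise is handled once for both regimes. Appendices~\ref{app:lemma}
and~\ref{app:main} contain the entire proof, and no result from the papers discussed below
is assumed.

\subsection{Related Work}

For a single task, the risk of Gaussian least squares was found by Breiman and Freedman
\cite{bf} in the underparameterized regime and by Belkin, Hsu and Xu \cite{bhx} in the
overparameterized regime. Our Lemma~\ref{le:fit} collects known facts of this kind, and
the ideas in its proof are also known. The computation of a mean projection by
permutations and sign changes appears in \cite{bsb,dg}. Cook and Forzani \cite{cf} use
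invariance to find the mean of the pseudoinverse of a Wishart matrix. The expression of
the norm of a pseudoinverse through the distance from each row to the span of the others is
the negative second moment identity of Tao and Vu \cite{tv}.

For several tasks, the error of transferring an entire minimum-norm solution is studied
in \cite{dlb,kkp,bd} and, for continual learning, in \cite{lin}. When there are no
task-specific features, our bound is an equality and agrees with the one-step Pythagorean
calculation in \cite{lin}. Exact calculations that involve two different projections have
been carried out with fourth moments of Haar orthogonal matrices; see, e.g., \cite{rad}.

Apart from \cite{ju}, the closest work is that of Dar and Baraniuk \cite{db}. They split
the error of a transferred block into bias and variance, identify the bias, and state a
closed form for the variance. They also obtain the target error for frozen parameters in
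their model. We use the same split and the same bias. The exact variance of a block,
however, depends on second moments of the entries of the random projection. Our
contribution is the observation that these are unnecessary for the theorem of \cite{ju}.
The variance of the whole vector needs only the mean of the projection, and it is already
small enough to give all three bounds.

\section{System Model}

The model is that of \cite{ju}. We write $w_1$ for their $w_{(1)}$, and similarly for the
other symbols.

\subsection{Ground truth and training samples}

Task $1$ is the source and task $2$ is the target. Task $i$ has $n_i$ samples, $p$ common
features and $p_i$ features of its own. Its outputs are
\[
  y_i=X_i^Tw_i+Z_i^Tq_i+\epsilon_i ,
  \qquad X_i\in\R^{p\times n_i},\quad Z_i\in\R^{p_i\times n_i},
\]
where $w_i\in\R^p$ and $q_i\in\R^{p_i}$ are arbitrary fixed vectors. Redundant features
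correspond to zero entries of these vectors. Let $A_i\coloneqq[\,X_i^T\ \ Z_i^T\,]$, and
let $(w;q)$ denote the vector obtained by stacking $w$ on $q$.

\begin{assumption}\label{as:gauss}
The entries of $A_1$ and $A_2$ are i.i.d.\ $\mathcal N(0,1)$, the noise is
$\epsilon_i\sim\mathcal N(0,\sigma_i^2I_{n_i})$, and $A_1,A_2,\epsilon_1,\epsilon_2$ are
independent.
\end{assumption}

\subsection{Options of parameter transfer}

Write $A^+$ for the Moore--Penrose pseudoinverse. Recall that $A^+y$ is the least-squares
solution of smallest norm, and that $A^+A$ is the orthogonal projection onto the row space
of $A$. In either regime, training on the source task returns
$(\tilde w_1;\tilde q_1)\coloneqq A_1^+y_1$.

\textbf{Option A:} The transferred block is frozen, and the target-specific block is
fitted to the residual:
\[
  \tilde w_2\coloneqq\tilde w_1,\qquad
  \tilde q_2\coloneqq(Z_2^T)^+(y_2-X_2^T\tilde w_1).
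\]

\textbf{Option B:} Both blocks are trained, and the output is the least-squares solution
nearest to $(\tilde w_1;0)$:
\[
  (\tilde w_2;\tilde q_2)\coloneqq(\tilde w_1;0)+A_2^+(y_2-X_2^T\tilde w_1).
\]

\subsection{Performance evaluation}

The model error on the target task and the transferring error are, respectively,
\[
  \Lm\coloneqq\norm{\tilde w_2-w_2}^2+\norm{\tilde q_2-q_2}^2,
  \qquad \Lco\coloneqq\E\norm{w_2-\tilde w_1}^2 .
\]
The value of $\Lco$ at $\sigma_1=0$ is denoted by $\Lzero$. We also set
\[
  \delta\coloneqq\norm{w_2-w_1},\qquad
  r\coloneqq1-\frac{n_1}{p+p_1},\qquad
  \beta\coloneqq\norm{w_2-(1-r)w_1}.
\]

\section{Main Results for Parameter Transfer}

The following three statements are Theorems~1--3 of \cite{ju}, with the first one
strengthened. In place of Eq.~\eqref{eq:chain}, the original asserts
$0\le\Lzero\le\min_i\bb_i^2$.

\begin{theorem}[transferring error]\label{thm:main}
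Under Assumption~\ref{as:gauss},
\begin{equation}\label{eq:main}
  \Lco=\begin{dcases}
    \Lzero+\bnoise, & \text{if } p+p_1>n_1+1,\\
    \delta^2+\frac{p\sigma_1^2}{n_1-(p+p_1)-1}, & \text{if } n_1>p+p_1+1,
  \end{dcases}
\end{equation}
where $\bnoise\coloneqq\frac{p}{p+p_1}\cdot\frac{n_1\sigma_1^2}{p+p_1-n_1-1}$. In the
first case,
\begin{equation}\label{eq:chain}
  \beta^2\ \le\ \Lzero\ \le\
  \underbrace{\beta^2+r(1-r)\bigl(\norm{w_1}^2+\norm{q_1}^2\bigr)}_{\eqqcolon\,B}
  \ \le\ \min_{i=1,2,3}\bb_i^2,
\end{equation}
with
\begin{align*}
  \bb_1&\coloneqq\delta+\sqrt{r\bigl(\norm{w_1}^2+\norm{q_1}^2\bigr)},\\
  \bb_2&\coloneqq\norm{w_2}+\sqrt{1-r}\,\norm{w_1}+\sqrt{\min\{r,1-r\}}\,\norm{q_1},\\
  \bb_3&\coloneqq\delta+\sqrt r\,\norm{w_1}+\sqrt{\min\{r,1-r\}}\,\norm{q_1}.
\end{align*}
\end{theorem}

\begin{theorem}[Option A]\label{thm:A}
Under Assumption~\ref{as:gauss}, Option~A satisfies
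\[
  \E[\Lm]=\begin{dcases}
    \Lco+\frac{n_2(\Lco+\sigma_2^2)}{p_2-n_2-1}
      +\Bigl(1-\frac{n_2}{p_2}\Bigr)\norm{q_2}^2, & \text{if } p_2>n_2+1,\\
    \Lco+\frac{p_2(\Lco+\sigma_2^2)}{n_2-p_2-1}, & \text{if } n_2>p_2+1.
  \end{dcases}
\]
\end{theorem}

\begin{theorem}[Option B]\label{thm:B}
Under Assumption~\ref{as:gauss}, Option~B satisfies
\[
  \E[\Lm]=\begin{dcases}
    \Bigl(1-\frac{n_2}{p+p_2}\Bigr)\bigl(\Lco+\norm{q_2}^2\bigr)
      +\frac{n_2\sigma_2^2}{p+p_2-n_2-1}, & \text{if } p+p_2>n_2+1,\\
    \frac{(p+p_2)\sigma_2^2}{n_2-(p+p_2)-1}, & \text{if } n_2>p+p_2+1.
  \end{dcases}
\]
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, and the other two in
Appendix~\ref{app:options}.

\subsection{Insights for the transferring error}

\noindent\textbf{(1) The noiseless fit has the mean and total variance of a coin toss.}
Let $\theta=(w_1;q_1)$. In the overparameterized regime, the noiseless fit has mean
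$(1-r)\theta$ and total variance $r(1-r)\norm{\theta}^2$. So does a vector that equals
$\theta$ with probability $1-r$ and $0$ otherwise. In particular, $q_1$ contributes nothing
to the mean of the transferred block and enters only through the variance. This explains
the factor $\min\{r,1-r\}$ in $\bb_2$ and $\bb_3$: it is an upper estimate of $r(1-r)$.

\medskip
\noindent\textbf{(2) There is no need to choose among three bounds.}
Each $\bb_i^2$ is a relaxation of $B$, and the loss can be substantial. For $r=1/2$,
$q_1=0$, $\norm{w_1}=1$ and $w_2=w_1/2$, we have $B=1/4$, whereas every $\bb_i^2$ equals
$(1/2+1/\sqrt2)^2>1.45$. The gap $B-\Lzero$ is exactly the total variance of the discarded
coordinates of the noiseless fit, so it vanishes when $p_1=0$.

\section{Further Discussion}

\subsection{Which steps of the original proof disappear?}

The proof of Theorem~1 in \cite{ju} rests on eight lemmas, numbered 2--4 and 11--15 in the
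arXiv version. Lemmas~12--15 estimate the noiseless error and pieces of a three-term
decomposition of it. The last of them uses a geometric construction to control the leakage
of $q_1$. The pieces are then recombined by Cauchy--Schwarz for random vectors (Lemma~2).
Here the variance computation in Eqs.~\eqref{eq:total}--\eqref{eq:bv} and the scalar
inequality \eqref{eq:scalar} replace all five lemmas, and the leakage is never estimated
separately.

The remaining Lemmas~3, 4 and 11, together with a separate trace computation for the
underparameterized regime, supply Gaussian moments. They refer to the literature for the
projection moments and the inverse-Wishart mean. Lemma~\ref{le:fit} below proves what is
needed of them, for both regimes at once.

\subsection{Where are Gaussian features needed?}

In Theorem~\ref{thm:main}, Gaussianity serves to evaluate the noise term. The noiseless
bounds require only a finite group of symmetries. They hold, for instance, for i.i.d.\
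symmetric features, even discrete or heavy-tailed ones.

\begin{proposition}\label{prop:sym}
Suppose that the law of $A_1$ is invariant under permutations and sign changes of its
columns. Then Eq.~\eqref{eq:chain} holds with $r$ replaced throughout by
$1-\E[\rank A_1]/(p+p_1)$.
\end{proposition}

The proof is in Appendix~\ref{app:sym}.

\section{Conclusion}

The transferring-error theorem of \cite{ju} follows from the mean of a random projection,
the mean squared norm of a Gaussian pseudoinverse, and the nonnegativity of variances. The
argument also replaces three upper bounds by one sharper bound. It relies on the mean
projection being a multiple of the identity. An equally direct treatment of correlated
features, where this generally fails, is a natural next question.

\clearpage
\appendix
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section{A useful lemma}\label{app:lemma}

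\begin{lemma}\label{le:fit}
Let $A\in\R^{n\times d}$ have i.i.d.\ $\mathcal N(0,1)$ entries, where $|d-n|>1$, and let
$\epsilon\sim\mathcal N(0,\sigma^2I_n)$ be independent of $A$. Put $k=\min\{n,d\}$,
$P=A^+A$ and $\eta=A^+\epsilon$. Then $\E[\eta\mid A]=0$, and
\[
  \E[P]=\frac kd\,I_d,\qquad
  \E[\eta_j^2]=\frac{k\sigma^2}{d\,(|d-n|-1)}\quad\text{for } j=1,\dots,d.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\epsilon$ is centered and independent of $A$.

Let $S$ be a signed permutation matrix. Replacing $A$ by $AS$ preserves its law and turns
$(P,\eta)$ into $(S^TPS,\,S^T\eta)$. Sign changes show that $\E[P]$ is diagonal.
Permutations show that its diagonal entries are equal, and that the $\E[\eta_j^2]$ are
equal. Since $\operatorname{tr}P=\rank A=k$ almost surely, we get $\E[P]=(k/d)I_d$. Since
$\E\norm{\eta}^2=\sigma^2\,\E\norm{A^+}_F^2$, where $\norm{\cdot}_F$ is the Frobenius
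norm, the last claim reduces to
\begin{equation}\label{eq:frob}
  \E\norm{A^+}_F^2=\frac{k}{|d-n|-1}.
\end{equation}

Transposing $A$ changes neither side, so assume $n<d$. Then $AA^+=I_n$ almost surely.
Thus the $i$-th column of $A^+$, which lies in the row space of $A$, has inner product $1$
with row $i$ and is orthogonal to the other rows. It therefore equals $h_i/\norm{h_i}^2$,
where $h_i$ is the component of row $i$ orthogonal to the other rows. Given those rows,
$h_i$ is a standard Gaussian vector in a space of dimension $d-n+1\ge3$. Hence
\[
  \E\norm{h_i}^{-2}=\int_0^\infty\E\,e^{-t\norm{h_i}^2}\,dt
  =\int_0^\infty(1+2t)^{-(d-n+1)/2}\,dt=\frac1{d-n-1}.
\]
Summing over the $n$ columns gives Eq.~\eqref{eq:frob}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\theta=(w_1;q_1)$, and apply Lemma~\ref{le:fit} with $A=A_1$, $\epsilon=\epsilon_1$,
$n=n_1$ and $d=p+p_1$. The source fit is $u+\eta$, where $u\coloneqq P\theta$, and
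$\tilde w_1$ consists of its first $p$ coordinates. Because $\E[\eta\mid A]=0$, the cross
term in the squared error has mean zero. In both regimes, therefore,
\begin{equation}\label{eq:split}
  \Lco=\underbrace{\E\norm{w_2-(u_1,\dots,u_p)^T}^2}_{=\,\Lzero}
  +\frac{p\,k\,\sigma_1^2}{d\,(|d-n|-1)} .
\end{equation}

\subsection*{The overparameterized situation}

Here $k=n$, so the last term of Eq.~\eqref{eq:split} is $\bnoise$, and $\E[P]=(1-r)I_d$.
Thus $\E[u]=(1-r)\theta$. As $P$ is an orthogonal projection, $\norm{u}^2=\theta^Tu$, and so
\begin{equation}\label{eq:total}
  \sum_{j=1}^d\Var(u_j)=\theta^T\E[u]-\norm{\E[u]}^2=r(1-r)\norm{\theta}^2 .
\end{equation}
The first $p$ coordinates of $u$ have mean $(1-r)w_1$, which gives
\begin{equation}\label{eq:bv}
  \Lzero=\beta^2+\sum_{j=1}^p\Var(u_j).
\end{equation}
The sum in Eq.~\eqref{eq:bv} is part of the sum in Eq.~\eqref{eq:total}. Hence
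$\beta^2\le\Lzero\le B$.

To compare $B$ with the $\bb_i^2$, note that for $a,b\ge0$ and $0\le t\le1$,
\begin{equation}\label{eq:scalar}
  (a+tb)^2+t(1-t)b^2=a^2+2tab+tb^2\le\bigl(a+\sqrt t\,b\bigr)^2 .
\end{equation}
By the triangle inequality, $\beta\le a+tb$ for each of the three choices
\[
  (a,b,t)=(\delta,\ \norm{\theta},\ r),\qquad
  (\norm{w_2},\ \norm{w_1},\ 1-r),\qquad
  (\delta,\ \norm{w_1},\ r).
\]
In each case $t(1-t)=r(1-r)$, so Eq.~\eqref{eq:scalar} gives, in the same order,
\begin{align*}
  B&\le\bigl(\delta+\sqrt r\,\norm{\theta}\bigr)^2=\bb_1^2,\\
  B&\le\bigl(\norm{w_2}+\sqrt{1-r}\,\norm{w_1}\bigr)^2+r(1-r)\norm{q_1}^2\le\bb_2^2,\\
  B&\le\bigl(\delta+\sqrt r\,\norm{w_1}\bigr)^2+r(1-r)\norm{q_1}^2\le\bb_3^2 .
\end{align*}
The last two lines use $r(1-r)\le\min\{r,1-r\}$ and $x^2+y^2\le(x+y)^2$ for $x,y\ge0$.
This proves Eq.~\eqref{eq:chain}.

\subsection*{The underparameterized situation}

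Here $k=d$ and $P=I_d$ almost surely. Thus $u=\theta$ and $\Lzero=\delta^2$, and
Eq.~\eqref{eq:split} is the second case of Eq.~\eqref{eq:main}. \qed

\section{Proofs of Theorems~\ref{thm:A} and~\ref{thm:B}}\label{app:options}

In the setting of Lemma~\ref{le:fit}, let $\theta\in\R^d$ be any fixed vector. We have
$A^+(A\theta+\epsilon)-\theta=\eta-(I_d-P)\theta$ and
$\norm{(I_d-P)\theta}^2=\theta^T(I_d-P)\theta$. The lemma therefore yields the single-task
risk formula of \cite{bf,bhx}:
\begin{equation}\label{eq:risk}
  \E\norm{A^+(A\theta+\epsilon)-\theta}^2
  =\Bigl(1-\frac kd\Bigr)\norm{\theta}^2+\frac{k\sigma^2}{|d-n|-1}.
\end{equation}
Let $v\coloneqq w_2-\tilde w_1$. This vector is independent of the target data, and
$\E\norm{v}^2=\Lco$. Both options fit the residual
\[
  y_2-X_2^T\tilde w_1=X_2^Tv+Z_2^Tq_2+\epsilon_2 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Given $v$, the vector $X_2^Tv+\epsilon_2$ has law
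$\mathcal N\bigl(0,(\norm{v}^2+\sigma_2^2)I_{n_2}\bigr)$ and is independent of $Z_2$. Take
it as the noise in Eq.~\eqref{eq:risk}, with $A=Z_2^T$, $\theta=q_2$ and
$k=\min\{n_2,p_2\}$. Then
\[
  \E[\Lm\mid v]=\norm{v}^2+\Bigl(1-\frac k{p_2}\Bigr)\norm{q_2}^2
  +\frac{k\,(\norm{v}^2+\sigma_2^2)}{|p_2-n_2|-1}.
\]
Averaging over $v$ gives both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
With $\theta=(v;q_2)$, the residual is $A_2\theta+\epsilon_2$, and
$\Lm=\norm{A_2^+(A_2\theta+\epsilon_2)-\theta}^2$. By Eq.~\eqref{eq:risk} with
$k=\min\{n_2,p+p_2\}$,
\[
  \E[\Lm\mid v]=\Bigl(1-\frac k{p+p_2}\Bigr)\bigl(\norm{v}^2+\norm{q_2}^2\bigr)
  +\frac{k\sigma_2^2}{|p+p_2-n_2|-1}.
\]
Averaging over $v$ gives both cases.
\end{proof}

\section{Proof of Proposition~\ref{prop:sym}}\label{app:sym}

\begin{proof}
Let $P=A_1^+A_1$. The signed-permutation argument in Lemma~\ref{le:fit} shows that $\E[P]$
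is a multiple of the identity. Its trace is $\E[\rank A_1]$, so $\E[P]=(1-r)I_{p+p_1}$ for
the new value of $r\in[0,1]$. The derivation of Eq.~\eqref{eq:chain} in
Appendix~\ref{app:main} uses only this identity and the fact that $P$ is an orthogonal
projection.
\end{proof}

\end{document}
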